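# A One-Round Proof that Rationality Precludes Prediction in the Santa Fe Bar Problem, with Finitely Many Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the repeated Santa Fe bar problem in which the bar cannot hold everyone, all players value attendance equally, and indifferent players toss fair coins. It is known that, outside a finite set of valuations, the players cannot all be both rational and predictive. This note derives that theorem from a three-sentence argument about a single round, with no consensus lemma, subsequences, or binomial formula. The argument gives a sharp lower bound on the largest forecast error in every round. A variant allows unequal valuations. The same method corrects a companion theorem on approximately rational players, whose stated form overlooks a boundary case.

## 1. Introduction

Arthur [2] posed the Santa Fe bar problem (SFBP) to illustrate the limits of deductive reasoning. The setting is as follows.

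> Every week, each of $N$ people chooses between visiting a bar and staying home. A visit is worthwhile if at most $c$ people come. Nobody can consult anyone else, so each person must act on a forecast drawn from past attendance.

Suppose that everyone is willing to go once the chance of an uncrowded bar exceeds a threshold $p^*$. The main theorem of the source paper [1] says that, with ties broken by fair coins, best-replying players cannot all learn to predict this chance unless $p^*$ lies in a certain finite set $F$. It appears there as Corollary 5.4, which combines Theorems 4.6 and 5.2.

Here is the proof offered in this note. In any one week, list the $N$ forecasts *together with the true probability*. These numbers cannot all exceed $p^*$, since everyone would go and the true probability would be $0$. They cannot all fall below $p^*$, since nobody would go and it would be $1$. So some forecast is at least as far from the truth as $p^*$ is. But fair coins can produce only finitely many true probabilities. If $p^*$ is not one of them, then every week somebody errs by at least a fixed positive amount.

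### 1.1 Logical Implications

The proof in [1] is asymptotic and has four stages.

1. Predictive players are shown to reach consensus.
2. A belief that stays away from $p^*$ infinitely often is shown, using consensus and a second tolerance, to carry all other beliefs with it along a subsequence. This contradicts predictivity.
3. Convergence to $p^*$ is transferred from the beliefs to the true probabilities.
4. The possible true probabilities are listed by a binomial formula.

Putting the truth on the same list as the beliefs makes the contradiction occur within one round. A single inequality, which does not assume predictivity, then replaces the first three stages. Of the fourth, only finiteness is needed.

The observation that a unanimous forecast defeats itself is Arthur's [2], and it also drives the proof in [1]. The finite set $F$ comes from [1]. What this note adds is the reduction to one round for arbitrary, disagreeing beliefs, and the consequences of that reduction.

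### 1.2 Game-Theoretic Implications

Kalai and Lehrer [8] showed that Bayesian players learn to predict under an absolute continuity condition. Nachbar [9] and Foster and Young [3, 4] identified conflicts between prediction and optimization. Jordan [7] stressed the difficulty of learning mixed strategies when only an exactly indifferent player will randomize, a fact also used in Proof 5.5 below.

For SFBP, the source paper credits a similar analysis to Greenwald (see her thesis [5]) and the basis of its second negative result to Mishra. I know of no complete proof shorter than the one given here, although my detailed comparison is only with [1].

The one-round bound shows that the failure of prediction in SFBP has nothing to do with how beliefs are updated. It holds in every week and after every history.

## 2. Formalization

The model is that of [1]. There are players $1,\dots,N$ and an integer capacity $c$ with $0\le c<N$. The bar is *uncrowded* if at most $c$ players attend. Player $n$ has a valuation $\alpha_n\in[0,1]$. She receives $\alpha_n$ for attending an uncrowded bar, $\alpha_n-1$ for attending a crowded one, and $0$ for staying home. Her *threshold* is $p_n^*=1-\alpha_n$.

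**Definition 2.1** The game is *uniform* if all valuations equal a common $\alpha$. In that case, write $p^*=1-\alpha$.

At time $t$, player $n$ believes that the bar will be uncrowded with probability $p_n^t\in[0,1]$. This belief may depend on the history in any way. Her subjective expected payoff from attending is $p_n^t-p_n^*$.

**Definition 2.2** Player $n$ is *rational* if she best-replies to her belief. Thus she attends when $p_n^t>p_n^*$ and stays home when $p_n^t<p_n^*$. At equality she is *indifferent* and may randomize.

Given the history, players randomize independently. Let $p_0^t$ be the resulting true probability that the bar is uncrowded at time $t$, and let

$$\varepsilon_t=\max_{1\le n\le N}|p_n^t-p_0^t|$$

be the largest forecast error.

**Definition 2.3** Player $n$ is *predictive* if $|p_n^t-p_0^t|\to0$. Since $N$ is finite, all players are predictive exactly when $\varepsilon_t\to0$.

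Limits are taken along any fixed path of play. Statements about a single time $t$ hold after every history.

**Remark 2.4** The model in [1] nominally permits $c=N$, but its proof uses the fact that full attendance crowds the bar. The condition $c<N$ is necessary: if $c=N$, the constant belief $1$ is exactly right whatever $p^*$ may be.

## 3. An Example: Two Players and One Seat

Let $N=2$, $c=1$ and $p^*=1/4$. Suppose both players are rational and toss fair coins when indifferent.

If both beliefs exceed $1/4$, both players attend, so $p_0^t=0$ and both err by more than $1/4$. Otherwise some player has a belief of at most $1/4$. She stays home with probability at least $1/2$, so $p_0^t\ge1/2$ and she errs by at least $1/4$. Hence $\varepsilon_t\ge1/4$ in every round, under every learning rule.

## 4. A Preliminary Result

The following lemma is the core of the proof. It assumes nothing about learning or about how ties are broken.

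**Lemma 4.1** *In the uniform SFBP with $c<N$ and rational players, at every time $t$,*

$$|p_0^t-p^*|\le\varepsilon_t. \tag{1}$$

**Proof 4.2** The numbers $p_0^t,p_1^t,\dots,p_N^t$ are not all greater than $p^*$, for then everyone would attend and $p_0^t=0\le p^*$. They are not all less than $p^*$, for then nobody would attend and $p_0^t=1\ge p^*$. So the interval $[p_0^t-\varepsilon_t,\ p_0^t+\varepsilon_t]$, which contains them all, also contains $p^*$. $\square$

Theorem 4.6 of [1] is an immediate consequence, although it will not be needed below.

**Corollary 4.3** *In the uniform SFBP with $c<N$, if all players are rational and predictive, then $p_0^t\to p^*$ and $p_n^t\to p^*$ for every $n$.*

**Proof 4.4** By (1), each of these numbers is within $2\varepsilon_t$ of $p^*$. $\square$

## 5. A First Negative Result

**Definition 5.1** Let $F$ be the set of probabilities of an uncrowded bar that arise when the players attend independently with probabilities $(q_1,\dots,q_N)\in\{0,\frac12,1\}^N$. This set is finite, so

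$$d(x)=\min_{f\in F}|x-f|$$

is positive for every $x\notin F$.

This is the exceptional set of [1], whose Equation 2 evaluates the same probabilities from the numbers of players who attend, stay home, and toss coins. The main theorem can now be stated, in a form that contains Theorem 5.2 and Corollary 5.4 of [1].

**Theorem 5.2** *In the uniform SFBP with $c<N$, suppose that all players are rational and toss fair coins when indifferent. Then at every time $t$,*

$$\varepsilon_t\ \ge\ |p_0^t-p^*|\ \ge\ d(p^*). \tag{2}$$

*In particular, if $p^*\notin F$, then $p_0^t$ does not converge to $p^*$ and the players are not all predictive.*

**Proof 5.3** The first inequality is (1). The second holds because each player attends with probability $0$, $\frac12$ or $1$, so that $p_0^t\in F$. $\square$

This completes the proof of the main theorem. The rest of the note is supplementary.

The results of [1] are confined to the uniform game. A slight variation of the argument removes that restriction.

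**Theorem 5.4** *In SFBP with $c<N$ and arbitrary valuations in $[0,1]$, suppose that all players are rational and toss fair coins when indifferent. Then $\varepsilon_t\ge\min_n d(p_n^*)$ at every time $t$. Hence the players cannot all be predictive unless some threshold lies in $F$.*

**Proof 5.5** Suppose that the inequality fails at time $t$. Since $p_0^t\in F$, every player satisfies $|p_n^t-p_0^t|<|p_0^t-p_n^*|$. So $p_n^t-p_n^*$ is nonzero and has the sign of $p_0^t-p_n^*$. Nobody is indifferent, so play is deterministic and $p_0^t\in\{0,1\}$.

If $p_0^t=1$, all the signs are positive and everyone attends, which gives $p_0^t=0$. If $p_0^t=0$, all the signs are negative and nobody attends, which gives $p_0^t=1$. Both cases are contradictory. $\square$

## 6. A Second Negative Result

The source paper also treats the uniform game with a band of indifference around $p^*$.

**Definition 6.1** Let $\delta>0$. A player is *$\delta$-rational with a fair coin* if she stays home when $p_n^t\le p^*-\delta$, attends when $p_n^t\ge p^*+\delta$, and tosses a fair coin otherwise.

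Let $S$ be the number of heads in $N$ fair tosses, and put $b=\Pr[S\le c]$.

**Theorem 6.2** *In the uniform SFBP with $c<N$, suppose that all players are $\delta$-rational with fair coins and that $|b-p^*|\ge\delta$. Then at every time $t$, the probability $p_0^t$ is within $\varepsilon_t$ of one of the two points $p^*\pm\delta$. Consequently, if all players are predictive, then $|p_0^t-p^*|\to\delta$ and at least one of $p^*\pm\delta$ lies in $F$.*

**Proof 6.3** Removing the points $p^*\pm\delta$ from the real line leaves three open intervals. If the first claim fails, one of these contains all of $p_0^t,\dots,p_N^t$. According as it is the left, middle or right interval, all players stay home, toss coins or attend. So $p_0^t$ equals $1$, $b$ or $0$, respectively. In each case that value lies outside the interval, a contradiction.

If $\varepsilon_t\to0$, the stated limit follows. Moreover, $p_0^t\in F$ gives $\min\{d(p^*-\delta),d(p^*+\delta)\}\le\varepsilon_t$ for all $t$, so this minimum is zero. $\square$

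The next corollary checks that the hypothesis on $b$ covers all the parameters in Theorem 6.2 of [1]. For $0<\alpha<1$, put

$$k_1=1+\ln\frac1{1-\alpha},\qquad k_2=\frac32\Bigl(1+\ln\frac1\alpha\Bigr).$$

**Corollary 6.4** *Let $0<\delta<(1-1/e)\min\{\alpha,1-\alpha\}$. If $c\le N/2-\sqrt{k_1N}$ or $c\ge N/2+\sqrt{k_2N}$, then $|b-p^*|>\delta$.*

**Proof 6.5** As in [1], a tail bound suffices. For $x\ge0$, Hoeffding's inequality [6] bounds each of $\Pr[S\le N/2-x]$ and $\Pr[S\ge N/2+x]$ by $e^{-2x^2/N}$. In the first case,

$$b\le e^{-2k_1}=(p^*/e)^2\le p^*/e<p^*-\delta.$$

In the second case,

$$1-b\le e^{-2k_2}=(\alpha/e)^3\le\alpha/e<\alpha-\delta,$$

so $b>p^*+\delta$. $\square$

The statement in [1] has $k_i\sqrt N$ where its proof has $\sqrt{k_iN}$. Since $k_i\ge1$, the corollary covers both readings.

For these parameters, [1] asserts that $\lim_t|p_0^t-p^*|>\delta$, and concludes that $\delta$-rational players cannot all be predictive. Theorem 6.2 above gives the weak inequality, and it gives the impossibility whenever neither of $p^*\pm\delta$ lies in $F$. The strict inequality and the unqualified impossibility are false, as the following example shows.

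**Example 6.6** Let $N=100$, $c=20$, $\alpha=0.4$ and $\delta=0.1$, so that $p^*=0.6$. Here $k_1<2$ and $\delta<0.4(1-1/e)$, so the hypotheses in [1] hold under either reading.

At time $t\ge1$, let $41$ players hold the belief $\frac12+\frac1{10t}$ and the other $59$ hold the belief $\frac12-\frac1{10t}$. The first group tosses coins and the second stays home. The bar is uncrowded when at most $20$ of $41$ coins show heads, so $p_0^t=\frac12$ by symmetry. All players are predictive, and $|p_0^t-p^*|=\delta$ for every $t$. $\square$

The step that fails in [1] is the claim that all beliefs eventually enter the band of indifference. Some beliefs can approach its edge from outside.

## 7. A Positive Result

The bound in the main theorem is sharp. The construction below is that of Example 5.1 in [1], aimed at the point of $F$ nearest to $p^*$.

**Theorem 7.1** *In the uniform SFBP with $c<N$ and $0<p^*<1$, there are beliefs under which rational players who toss fair coins when indifferent have $\varepsilon_t\to d(p^*)$. Hence such players can all be predictive if and only if $p^*\in F$.*

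**Proof 7.2** Choose $f\in F$ nearest to $p^*$, and a profile $q\in\{0,\frac12,1\}^N$ that produces it. Let $\eta=\min\{p^*,1-p^*\}$, and for $t\ge1$ set

$$p_n^t=p^*+(2q_n-1)\,\eta/t\ \in[0,1].$$

Player $n$ then attends with probability $q_n$ in every round. So $p_0^t=f$ and $\varepsilon_t\to|p^*-f|=d(p^*)$. This proves the first claim and the "if" direction. The "only if" direction is Theorem 5.2. $\square$

## 8. Conclusion

In a uniform bar problem that cannot seat everyone, rational play keeps the true probability no farther from the threshold than it is from the worst forecast. Fair coins confine the true probability to a finite set. These two facts prove the main theorem of [1] one round at a time, with a sharp error bound. Short variants handle unequal valuations and give a corrected theorem for $\delta$-rational players.
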